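# Take-or-Pay Investment without Equilibrium Selection: Sharp Profit Guarantees under Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

An Infrastructure Provider (InP) chooses a capacity, at convex cost, and one linear access price. Firms with heterogeneous mean-CVaR preferences then make take-or-pay commitments. Each firm's marginal cost is deterministic and nondecreasing in all commitments, and the firms may have many generalized Nash equilibria.

We show that one number $\kappa$, the weak maximum principle constant of the congestion effects, measures what this multiplicity can cost the InP. Keeping the price and dividing the capacity by $\kappa$ secures, at every equilibrium, a fraction $1/\kappa$ of the best-equilibrium profit before fixed costs. For each congestion structure, this factor is the best possible over the games with that structure.

When marginal values are convex, as with logarithmic revenues and quadratic costs, a polynomial-time procedure attains the factor $\kappa$ up to arbitrarily small error. For every rational bound $\kappa>1$, achieving a smaller factor is NP-hard. Without convexity, the best factor for deterministic algorithms with polynomially many queries is of order $\kappa^2$.

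For convex congestion costs on tree-shaped infrastructure, $\kappa=1$. When congestion decays with distance, $\kappa\le2$ on a line and $\kappa\le5$ in the plane, for any number of firms.

## 1. Introduction

Edge-computing sites and charging networks are paid for long before their users earn anything. A take-or-pay contract protects the InP, since firms pay for their commitments whatever their revenues turn out to be. The InP must still build before the commitments are made. Its protection is therefore only as good as its prediction of them.

Sakr, Araldo, Başar and Chahed (2026) model this as a Stackelberg game whose followers are risk-averse and congest one another. They obtain a prediction in two steps. They select the variational equilibrium (VE) among the generalized Nash equilibria (GNEs), and they make it unique through a curvature condition.

Both steps are restrictive. A posted price and capacity do not force firms to play the VE. The curvature condition requires a firm's own cost curvature to exceed $N$ times the largest congestion effect, where $N$ is the number of firms. For the remaining cases, Sakr et al. suggest optimistic and conservative leader problems, but do not analyze them.

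We solve for what the InP can secure **at every equilibrium**, without a uniqueness assumption. Throughout, the price is linear, the capacity cost is convex, marginal firm-side costs are nondecreasing in all commitments, and profit is measured before the fixed cost. Our contributions are the following.

- We identify a constant $\kappa$, independent of revenues and risk attitudes, that is the exact worst-case ratio of optimistic to conservative profit. It is also the exact worst-case factor by which greater risk aversion can *raise* the conservative profit (Theorem 5).
- We bound the share of the firms' total risk-adjusted value that one price secures at every equilibrium. For $\kappa>1$ the bound is tight up to an absolute constant (Theorem 6).
- We give polynomial-time procedures that compute no equilibrium. They approach the factor $\kappa$ for convex marginal values, and $4\kappa^2$ in general when $\kappa$ is known (Theorem 7).
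- We prove that the first factor is optimal unless P = NP. The second has the optimal order for deterministic query algorithms (Theorem 8).

Section 2 discusses earlier work. Section 3 sets up the game and proves the guarantees, and Section 4 treats computation. Section 5 evaluates $\kappa$ for edge infrastructure, and Section 6 concludes. The longer proofs are in the Supplementary Material.

## 2. Related Work and Positioning

The results draw on three streams of work.

**Uniqueness, Selection and Comparative Statics.** Uniqueness is usually derived from monotonicity or spectral conditions (Rosen, 1965; Bramoullé et al., 2014; Parise and Ozdaglar, 2019). Harks (2026) characterizes cost classes that ensure it in atomic splittable games, and Hall et al. (2026) study fair selection among GNEs. Christensen (2019) obtains uniqueness and comparative statics from a mean dominance condition on the Jacobian. We allow multiplicity and bound its effect on the leader.

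**Pricing and Aggregate Activity with Multiple Equilibria.** Pandit and Kulkarni (2016) and Chadha and Kulkarni (2019) relate the largest equilibrium activity of identical players to the independence number of a graph. The closest pricing study is Feldman et al. (2013), on binary purchases of a local public good. They exhibit gaps between best and worst equilibrium revenue of order $d$ on $d$-regular graphs and of order $N$ on general graphs. They also show that worst-case revenue is hard to approximate within $N^{1-\epsilon}$. For divisible commitments, we find the exact gap for each congestion structure and the exact approximation threshold.

**Potential Theory and Algorithmic Tools.** The weak maximum principle and equilibrium measures are classical (Ugaheri, 1950; Fuglede, 1960; Quinn and Verbitsky, 2018). Lemma 4 adapts the standard equilibrium-measure argument, and Proposition 9(iv) uses Ugaheri's nearest-point argument. We also borrow four techniques:

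- the single-price integration argument (Balcan et al., 2008);
- relaxation by dropping complementarity (Mangasarian, 1976);
- approximation through time averages of adjustment dynamics (Ásgeirsson and Mitra, 2011);
- query lower bounds from a hidden random set (Svitkina and Fleischer, 2011).

*Table 1: Closest studies.*

| Study | Leader chooses | Followers | Treatment of multiplicity |
|---|---|---|---|
| Sakr et al. (2026) | capacity, price | heterogeneous, mean-CVaR | selection and uniqueness |
| Feldman et al. (2013) | prices | binary, i.i.d. values | order bounds on graph classes |
| Chadha and Kulkarni (2019) | no leader | identical, linear responses | largest total activity |
| This paper | capacity, price | heterogeneous, mean-CVaR | exact gap and threshold |

## 3. System Model and Stackelberg Game

### 3.1. System Overview and Notation

There are firms $i=1,\dots,N$ and time slots $t=1,\dots,T$. For $x,y\in\mathbb R_+^N$, write $|x|=\sum_i x_i$, and write $x\wedge y$ for the coordinatewise minimum. The $j$th unit vector is $e_j$. We omit the index $t$ when the slot is fixed.

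The InP makes a *decision* $(C,\theta)\in[0,\bar C]\times[0,\bar\theta]$, consisting of a capacity and a price. Capacity costs $F_0+K(C)$, where $K$ is continuous, convex and nondecreasing, and $K(0)=0$. The firms then choose commitments $h^t\in\mathbb R_+^N$ subject to $|h^t|\le C$.

### 3.2. Stackelberg Game Formulation

#### 3.2.1. Follower Game

Firm $i$ earns $\Pi_i^t=r_i^t(h_i^t)-\theta h_i^t-\psi_i^t(h^t)$ in slot $t$. The revenue $r_i^t$ is random and integrable. The firm-side cost $\psi_i^t$ is deterministic.

As in Sakr et al., the firm maximizes $\sum_t\big(\mathbb E\,\Pi_i^t-\beta_i\mathrm{CVaR}_{\alpha_i}(-\Pi_i^t)\big)$. Here $\beta_i\ge0$, and the Conditional Value-at-Risk $\mathrm{CVaR}_\alpha$ is the mean of the worst fraction $1-\alpha$ of a loss. By translation invariance, this utility equals

$$
(1+\beta_i)\sum_t\big(V_i^t(h_i^t)-\theta h_i^t-\psi_i^t(h^t)\big),
\qquad
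V_i^t(z)=\frac{\mathbb E\,r_i^t(z)-\beta_i\mathrm{CVaR}_{\alpha_i}(-r_i^t(z))}{1+\beta_i}.
$$

Thus $V_i^t$ is the certainty equivalent of revenue.

**Assumption 1.** Each $V_i^t$ is concave and continuously differentiable. Each marginal cost $m_i^t=\partial\psi_i^t/\partial h_i$ exists, is continuous, and is nondecreasing in every coordinate.

The first part holds, for example, for revenues $az$ and $a\ln(1+z)$ with a random integrable coefficient $a\ge0$. The second part expresses congestion.

The *marginal value* $D_i^t(h)=(V_i^t)'(h_i)-m_i^t(h)$ is continuous and nonincreasing in every coordinate. At price $\theta$, call a profile $h\in\mathbb R_+^N$

- *supported* if $D_i(h)\ge\theta$ whenever $h_i>0$, so that no firm wants less;
- *saturated* if $D_i(h)\le\theta$ for all $i$, so that no firm wants more.

Lowering coordinates preserves the first property, and raising them preserves the second. A profile with both properties is an *unconstrained equilibrium*.

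**Lemma 2.** *A GNE exists at every decision. Feasible commitments form a GNE if and only if each $h^t$ is supported and either has total $C$ or is saturated. If $y$ is an unconstrained equilibrium of a slot, then for every $C$ that slot has a GNE with total at most $|y|$.*

*Proof.* Utilities and constraints separate across slots. Firm $i$ maximizes a concave function with derivative proportional to $D_i-\theta$ over $[0,\,h_i+C-|h|]$. Its first-order conditions give the characterization.

The variational inequality of the continuous map $\big((1+\beta_i)(\theta-D_i)\big)_i$ on the compact convex feasible set has a solution (Facchinei and Pang, 2003, Corollary 2.2.5). Such a solution is a VE, and it satisfies the first-order conditions.

For the last claim, use $y$ if $|y|\le C$, and any GNE otherwise. ∎

#### 3.2.2. Leader Problem

Let $\Phi^-(C,\theta)$ and $\Phi^+(C,\theta)$ be the infimum and supremum, over all GNEs, of

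$$
\theta\sum_t|h^t|-K(C).
$$

Their suprema over decisions are the *conservative value* $\mathrm{OPT}^-$ and the *optimistic value* $\mathrm{OPT}^+$. Both are nonnegative, since the InP may choose $C=0$. The value under any selection rule lies between them. A decision recovers the whole investment at every equilibrium exactly when $\Phi^-\ge F_0$.

### 3.3. Equilibrium Analysis

#### 3.3.1. The Congestion Constant

We describe congestion by how much other firms' commitments weigh on a firm, relative to its own.

**Definition 3.** An *exposure system* $W$ gives each firm a nonempty set $W_i\subset\{w\in\mathbb R_+^N:w_i=1\}$. A game *conforms* to $W$ if, in every slot,

$$
x_i>y_i\ \text{ and }\ m_i(x)\le m_i(y)
\quad\Longrightarrow\quad
w\cdot x\le w\cdot y\ \text{ for some }w\in W_i .
$$

An *admissible potential* is a vector $u=\sum_{i\in S}\mu_iw^i$, with $\mu_i>0$ and $w^i\in W_i$, such that $u_l\le1$ for all $l\in S$. The *congestion constant* is

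$$
\kappa(W)=\sup\{u_j:\ u\text{ admissible},\ 1\le j\le N\}\ \ge1 .
$$

In potential theory, $\kappa$ is the best constant in the weak maximum principle: a potential bounded by $1$ on its support is bounded by $\kappa$ everywhere.

Suppose each $m_i^t$ is continuously differentiable with $\partial_im_i^t>0$. By the mean value theorem, the game conforms to the *gradient system*

$$
W_i=\{\nabla m_i^t(h)/\partial_im_i^t(h):\ h\in\mathbb R_+^N,\ 1\le t\le T\}.
$$

From now on, the game conforms to a system with finite constant $\kappa$.

Two bounds will be useful. First, an admissible potential has $\mu_i\le u_i\le1$ on $S$, so

$$
\kappa\le\max\Big\{1,\ \max_j\sum_{i\ne j}\sup_{w\in W_i}w_j\Big\}.\tag{1}
$$

Second, for any $\nu\in\mathbb R_+^S$, summing with the weights $\mu_i$ shows that

$$
w^i_j\le\sum_{l\in S}\nu_lw^i_l\ \text{ for all }i\in S
\quad\Longrightarrow\quad u_j\le|\nu|.\tag{2}
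$$

**Lemma 4.** *Let $x,y\in\mathbb R_+^N$. Suppose $x_i>y_i$ and $D_i(x)\ge D_i(y)$ for all $i$ in a set $S$. Then*

$$
\sum_{i\in S}(x_i-y_i)\le\kappa\,|(y-x)^+|.
$$

*In particular, if $x$ is supported and $y$ is saturated at the same price, then $|x|\le\kappa|y|$.*

*Proof.* For $i\in S$, concavity of $V_i$ gives $m_i(x)\le m_i(y)$. Choose $w^i\in W_i$ with $w^i\cdot(x-y)\le0$. By Brouwer's theorem, some $\mu\in[0,1]^S$ satisfies

$$
\mu_l=\Big[1-\sum_{i\in S\setminus\{l\}}\mu_iw^i_l\Big]^+\qquad(l\in S).
$$

The vector $u=\sum_{i\in S}\mu_iw^i$ has $u_l\ge1$ on $S$, with equality where $\mu_l>0$. After dropping the zero terms it is admissible, so $0\le u\le\kappa$. Hence

$$
0\ge u\cdot(x-y)\ge\sum_{i\in S}(x_i-y_i)-\kappa|(y-x)^+|.
$$

For the last claim, take $S=\{i:x_i>y_i\}$. Then $|x|\le|x\wedge y|+\kappa|(y-x)^+|\le\kappa|y|$. ∎

Let $U_t(\theta)$ be the supremum of the totals of supported profiles. Let $L_t(\theta)$ be the infimum of the totals of saturated profiles, with $\inf\emptyset=\infty$. Truncate both at $\bar C$. Both are nonincreasing in $\theta$. By Lemmas 2 and 4, every GNE satisfies

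$$
\min\{C,L_t(\theta)\}\le|h^t|\le\min\{C,U_t(\theta)\},
\qquad
U_t(\theta)\le\kappa L_t(\theta).\tag{3}
$$

#### 3.3.2. Profit at Every Equilibrium

**Theorem 5.**

*(i) Every decision satisfies*

$$
\Phi^-(C/\kappa,\theta)\ge\Phi^+(C,\theta)/\kappa .
$$

*In particular, $\mathrm{OPT}^-\ge\mathrm{OPT}^+/\kappa$.*

*(ii) This remains true if $\Phi^+$ is evaluated in a second game with the same costs, in which each $(V_i^t)'$ is pointwise no larger.*

*(iii) For every exposure system $W$ and every $1<k<\kappa(W)$, some conforming one-slot game has $\mathrm{OPT}^+\ge k\,\mathrm{OPT}^->0$. Its revenues are linear and its firm-side costs are quadratic. In this game, raising one firm's $\beta$ from $0$ to $1$ multiplies $\mathrm{OPT}^-$ by at least $k$.*

*Proof.* A profile supported in the second game is supported in the first. In both (i) and (ii), therefore,

$$
\Phi^+(C,\theta)\le\theta\sum_t\min\{C,U_t(\theta)\}-K(C).
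$$

By (3), every GNE at $(C/\kappa,\theta)$ has $|h^t|\ge\min\{C,U_t(\theta)\}/\kappa$. Convexity gives $K(C/\kappa)\le K(C)/\kappa$. This proves (i) and (ii).

For (iii), we turn a nearly extremal potential into a game in which one firm can displace $k$ times its own commitment. See Appendix A. ∎

The theorem gives an investment rule. If the optimistic forecast covers the fixed cost $\kappa$ times, then the same price with $1/\kappa$ of the capacity covers it at every equilibrium. Selecting the VE does not improve the worst-case ratio, as Appendix A also shows.

### 3.4. Value-Share Guarantee

Sakr et al. name a second obstacle to investment: the firms keep much of the value that the infrastructure creates. We therefore compare the conservative profit with that value.

A *plan* is a capacity $C\le\bar C$ together with any commitments satisfying $|h^t|\le C$. Its *value* is

$$
B=\sum_{t,i}\int_0^{h_i^t}D_i^t(z,h_{-i}^t)\,dz .
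$$

This is the sum of the sure amounts that the firms would pay for their parts of the plan rather than commit nothing. It bounds the revenue from any voluntary non-contingent charges, including personalized, nonlinear and time-varying ones.

For $B>0$, put

$$
M=\sum_t|h^t|,\qquad \bar v=\max_{i,t}D_i^t(0),\qquad \Lambda=\bar vM/B\ge1 .
$$

Thus $\Lambda$ is the largest marginal value divided by the plan's average value per unit.

**Theorem 6.** *Suppose $\bar\theta\ge\bar v$. For every plan with $B>0$, some price $\theta$ satisfies*

$$
\Phi^-(C/\kappa,\theta)\ge\frac1\kappa\left(\frac{B}{2\ln(2\Lambda)}-K(C)\right).
$$

*Conversely, for every $W$ and $1<k<\kappa(W)$, there are conforming games with $K=0$ and $\bar\theta\ge\bar v$, and plans with arbitrarily large $\Lambda$, such that*

$$
\mathrm{OPT}^-\le\frac{17B}{k\ln(2\Lambda)} .
$$

*Proof sketch.* At each price, trim the plan to the units worth that price. The trimmed profiles are supported, and their totals integrate to at least $B$. The converse repeats the game of Theorem 5(iii) at geometrically spaced values. Appendix B gives the full proof. ∎

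## 4. Computation and Its Limits

### 4.1. Procedure to Approximate the Leader's Decision

The numbers $\bar C$ and $\bar\theta$ and the tolerances are rational. An oracle returns $K(C)$, assumed rational at rational $C$. It also decides whether $D_i^t(y)\le\theta$ at rational arguments. Running times may depend polynomially on the length of its answers.

The procedure has three steps.

1. Build a list of candidate decisions from geometric grids of capacities and profit margins.
2. For each candidate price and each slot, compute a lower bound $\ell_t(\theta)$ on $L_t(\theta)$. With convex marginal values, minimize the total over saturated profiles. Otherwise, simulate small upward and downward adjustments by the firms.
3. Return the candidate that maximizes $\theta\sum_t\min\{C,\ell_t(\theta)\}-K(C)$.

**Theorem 7.** *Let $\epsilon\in(0,1)$ and $\eta>0$.*

*(i) If every $D_i^t$ is convex, the procedure returns a decision with*

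$$
\Phi^-\ge(1-\epsilon)\,\mathrm{OPT}^+/\kappa-\eta .
$$

*It does not need to know $\kappa$. Its running time is polynomial in $N$, $T$, $1/\epsilon$ and the binary lengths of the numerical inputs.*

*(ii) Without convexity, given a rational $\bar\kappa\ge\kappa$, it returns a decision with*

$$
\Phi^-\ge(1-\epsilon)\,\mathrm{OPT}^+/(4\bar\kappa^2)-\eta .
$$

*The running time is polynomial in the same quantities and in $\bar\kappa$.*

*Proof sketch.* By (3), the objective in Step 3 is a lower bound on $\Phi^-$. In case (i) the saturated profiles form a convex set, so $L_t$ can be computed. In case (ii), Lemma 4 shows that the simulation finds a supported profile with total nearly $U_t/(4\kappa)$ or more. Appendix C gives the full proof. ∎

Part (i) covers revenues $a\ln(1+z)$ with any quadratic costs satisfying Assumption 1.

### 4.2. Matching Lower Bounds

**Theorem 8.**

*(i) Fix a rational $\kappa_0>1$ and $1\le\rho<\kappa_0$. Unless P = NP, no polynomial-time algorithm, given $\eta$ in binary, returns a decision with $\Phi^-\ge\mathrm{OPT}^-/\rho-\eta$ on all games with $\kappa\le\kappa_0$. This holds even with one slot, revenues $\ln(1+z)$, quadratic firm-side costs and linear $K$.*

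*(ii) Fix an integer $\kappa_0\ge5$. Suppose a deterministic algorithm makes polynomially many evaluations of marginal values. If it returns a decision with $\Phi^-\ge\mathrm{OPT}^+/\rho-\eta$ on all games with $\kappa\le\kappa_0$, then $\rho\ge(\kappa_0-1)^2/208$.*

*Proof sketch.* For (i), small firms encode a Boolean formula. They control a chain in which each firm can displace one almost $\kappa_0$ times as large. For (ii), two games answer the same queries alike. One hides an equilibrium of total $O(1/\kappa_0)$, and the other hides one of total $\Omega(\kappa_0)$. Appendix D gives the full proof. ∎

Theorem 7(i) attains the factor $\kappa$ against the larger benchmark $\mathrm{OPT}^+$. Theorem 8(i) rules out a better factor even against the smaller benchmark $\mathrm{OPT}^-$.

## 5. Application to Mobile Edge Computing (MEC)

Tenants of an edge operator interact through shared racks, sites and backhaul links, or through physical proximity. In each case the layout bounds $\kappa$.

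Below, operational costs $q$ and congestion functions $f$ are twice continuously differentiable, with $q''>0$, $f'\ge0$ and $f''\ge0$. They may vary across firms and slots.

**Proposition 9.** *For $N\ge2$, the gradient system satisfies the following.*

*(i) If $\psi_i=\frac\delta2h_i^2+\gamma h_i\sum_{j\ne i}h_j$ with $\delta>0$ and $\gamma\ge0$, then $\kappa=\max\{1,\gamma/\delta\}$.*

*(ii) Under Assumption 1, the uniqueness condition of Sakr et al. implies $\kappa=1$.*

*(iii) Let each shared component be a set $A$ of firms, and let*

$$
\psi_i=q_i(h_i)+h_i\sum_{A\ni i}f_{iA}\Big(\sum_{l\in A}h_l\Big).
$$

*If each firm uses at most $d\ge1$ components, then $\kappa\le d$. If any two components are nested or disjoint, as in a tree, then $\kappa=1$.*

*(iv) Let firm $i$ be located at $p_i$, let $\chi_i\ge0$ be nonincreasing, and let*

$$
\psi_i=q_i(h_i)+h_if_i\Big(\sum_l\chi_i(\|p_i-p_l\|)\,h_l\Big).
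$$

*Then $\kappa\le2$ on a line and $\kappa\le5$ in the plane. Neither constant can be lowered.*

*Proof.* Fix an admissible potential on a nonempty set $S$, and fix $j\notin S$.

(i) For any $l\in S$, apply (2) with $\nu=\max\{1,\gamma/\delta\}e_l$. A singleton $S$ gives the reverse inequality.

(ii) Their condition concerns $\psi_i=q_i+g_i$, with $Q=\inf q_i''$ and $G=\sup|\partial_i\partial_jg_i|$. It reads $Q>G\max_i\xi_i$, where

$$
\xi_i=\frac N2+\frac{\sum_l(1+\beta_l)}{2(1+\beta_i)} .
$$

The firm with the smallest $\beta_i$ has $\xi_i\ge N$. Off-diagonal exposures are therefore at most $G/(Q-G)\le1/(N-1)$, and (1) applies.

(iii) Each $w^i$ is a nonnegative combination of $e_i$ and the indicators of components containing $i$. From every component that contains $j$ and meets $S$, choose one member of $S$. The indicator $\nu$ of the chosen firms satisfies (2), and $|\nu|\le d$. In a tree these components are nested, so a firm chosen from the smallest serves for all of them.

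(iv) Scan $S$ in order of increasing distance from $p_j$. Keep $i$ unless some firm $l$ already kept has $\|p_i-p_l\|\le\|p_i-p_j\|$. Every $i\in S$ then has a kept firm $l$, possibly itself, with $w^i_j\le w^i_l$.

Any two kept points are farther from each other than either is from $p_j$. They therefore subtend more than $60^\circ$ at $p_j$. At most two are kept on a line and five in the plane, and (2) applies.

For sharpness, place two opposite points or a regular pentagon at unit distance from $p_j$. Take $\chi_i=\mathbf 1_{[0,1]}$, $q_i(z)=z^2/2$ and $f_i=\exp$. The exposure of an outer firm has the form $e_i+c\,e_j$, with $c\to1$ as $h_i\to\infty$. Take $\mu_i=1$ on the outer firms. ∎

Sakr et al. observe in simulations that risk aversion lowers the InP's profit. We can now prove this on a larger parameter range than their uniqueness condition allows.

**Corollary 10.** *Take revenues $a_i^t\ln(1+z)$ with integrable $a_i^t\ge0$, and the costs of Proposition 9(i) with $\delta\ge\gamma$. At each decision, all GNEs give the InP the same profit. This profit is nonincreasing in every $\alpha_i$ and $\beta_i$, and under mean-preserving spreads of the coefficients.*

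*Proof.* Here $\kappa=1$, and $V(z)=\bar a\ln(1+z)$ with

$$
\bar a=\frac{\mathbb Ea-\beta\,\mathrm{CVaR}_\alpha(-a)}{1+\beta}.
$$

The lower-tail mean $-\mathrm{CVaR}_\alpha(-a)$ is at most $\mathbb Ea$. It is nonincreasing in $\alpha$ and under mean-preserving spreads (Pflug, 2000). Each listed change therefore weakly lowers $\bar a$. Apply Theorem 5(i) and (ii). ∎

In this model, Theorem 7(i) is an approximation scheme with logarithmic dependence on $\bar C$, $\bar\theta$ and $1/\eta$ at any fixed relative error. The additive scheme of Sakr et al. depends polynomially on these quantities and on $1/(\delta-\gamma)$.

## 6. Conclusion

Take-or-pay investment can be planned without selecting an equilibrium. The constant $\kappa$ gives the exact worst-case loss from multiplicity. With convex marginal values it is also the exact approximation threshold. For tree-shaped and planar infrastructure, it is bounded independently of the number of firms and their risk attitudes.

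The hard instances of Theorem 8(i) are asymmetric and need not be planar, so better algorithms may exist for special layouts. Random congestion costs that enter the CVaR jointly with revenue remain to be treated.

---

# Supplementary Material

## Appendix A. Step-by-Step Proof of Theorem 5(iii)

**The game.** Choose an admissible potential $u=\sum_{i\in S}\mu_iw^i$ and a firm $j$ with $u_j\ge k$. Since $k>1$, we have $j\notin S$. Delete from $S$ every $i$ with $w^i_j=0$. This preserves admissibility and the value of $u_j$. For $i\notin S$, choose any $w^i\in W_i$.

Firms in $S\cup\{j\}$ have marginal cost $m_i(h)=w^i\cdot h/w^i_j$. Those in $S$ have sure revenue $z$. Firm $j$ has revenue $az$, where $a$ is $0$ or $2$ with equal probability, and $\alpha_j=1/2$. Thus $V_j(z)=z/(1+\beta_j)$. Start with $\beta_j=0$.

All other firms have no revenue and marginal cost $w^i\cdot h$. They are inactive in every supported profile. The game conforms to $W$. Set $K=0$ and $\bar\theta=1$.

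If a profile $x$ vanishes outside $S$ and has $m_i(x)\ge1/2$ on $S$, then

$$
|x|\ge u\cdot x=\sum_{i\in S}\mu_i\,w^i\cdot x\ge u_j/2\ge k/2.\tag{4}
$$

**A small equilibrium.** At $y=(1-\theta)e_j$, every firm in $S\cup\{j\}$ has $D_i(y)=\theta$. So $y$ is an unconstrained equilibrium. Lemma 2 gives $\mathrm{OPT}^-\le\max_\theta\theta(1-\theta)=1/4$.

**A large equilibrium.** By Brouwer's theorem, some $x$ vanishing outside $S$ satisfies

$$
x_i=\Big[w^i_j/2-\sum_{l\in S\setminus\{i\}}w^i_lx_l\Big]^+\qquad(i\in S).
$$

Then $m_i(x)\ge1/2$ on $S$, with equality where $x_i>0$. Set $\bar C=|x|$. The profile $x$ is supported at price $1/2$, so it is a GNE at $(|x|,1/2)$. By (4), $\mathrm{OPT}^+\ge k/4$. Part (i) then gives $\mathrm{OPT}^->0$.

**Greater risk aversion.** Set $\beta_j=1$ and consider the decision $(k/2,1/2)$. Firm $j$ is inactive in every supported profile, since $h_j>0$ implies $D_j(h)<1/2$. A GNE with slack capacity would be saturated, contradicting (4). So every GNE fills the capacity, and $\mathrm{OPT}^-\ge k/4$. ∎

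**Variational equilibria.** Keep $\beta_j=0$ and give the firms in $S$ the weight $\beta_i=1/\epsilon-1$. Their certainty equivalents do not change.

At price $1/2$ and profile $(1-\epsilon)x$, we have $(1+\beta_i)(D_i-1/2)\le1/2$ for all firms, with equality for the active ones. This profile is therefore a VE at capacity $(1-\epsilon)|x|$, with common multiplier $1/2$. The small equilibrium $y$ is a VE whenever it is feasible. Hence the ratio among VEs is at least $(1-\epsilon)k$.

## Appendix B. Step-by-Step Proof of Theorem 6

**The guarantee.** For $\theta>0$, let $x_i^t(\theta)$ be the largest $z\in[0,h_i^t]$ with $D_i^t(z,h_{-i}^t)\ge\theta$, or $0$ if there is none. Since $x^t(\theta)\le h^t$, this profile is supported at $\theta$ and has total at most $C$.

Put $X(\theta)=\sum_t|x^t(\theta)|$. Then $X\le M$, and $X$ vanishes above $\bar v$. Integrating the positive parts of the marginal values by levels gives

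$$
B\le\int_0^{\bar v}X(\theta)\,d\theta\le\frac B2+\int_{B/(2M)}^{\bar v}X(\theta)\,d\theta .
$$

The integral of $1/\theta$ over the last interval is $\ln(2\Lambda)$. So some $\theta$ in it has $\theta X(\theta)\ge B/(2\ln(2\Lambda))$.

By (3), every GNE at $(C/\kappa,\theta)$ has total at least $|x^t(\theta)|/\kappa$ in slot $t$. Together with $K(C/\kappa)\le K(C)/\kappa$, this proves the guarantee.

**The converse.** Use the game of Appendix A with $\beta_j=0$, and its profile $x$. In slot $t$, multiply revenues by $2^{-t}$ and firm-side costs by $4^{-t}$. Set $C=\bar C=2^T|x|$.

The profile $4^t(2^{-t}-\theta)^+e_j$ is an unconstrained equilibrium of slot $t$. Hence

$$
\mathrm{OPT}^-\le\sup_{\theta>0}\ \theta\sum_{t:\,2^t<1/\theta}2^t\le2 .
$$

In the plan $h^t=2^tx$, every unit has marginal value between $2^{-t-1}$ and $2^{-t}$. Thus $T|x|/2\le B\le T|x|$. Also $\bar v=1/2$ and $2^T|x|\le M\le2^{T+1}|x|$, so

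$$
2^{T-1}/T\le\Lambda\le2^{T+1}.
$$

Therefore $\Lambda\to\infty$ with $T$, and $\ln(2\Lambda)\le3T\ln2$. By (4), $B\ge kT/4$, so

$$
\mathrm{OPT}^-\le\frac{8B}{kT}\le\frac{17B}{k\ln(2\Lambda)}.\qquad∎
$$

## Appendix C. Step-by-Step Proof of Theorem 7

We treat the candidate list and the two demand estimates separately, and then combine them.

### C.1. Candidate decisions

The list $\mathcal P$ contains $(0,0)$ and all pairs $\big(c,\ (K(c)+\pi)/(nc)\big)$ with price at most $\bar\theta$, where

- $n\in\{1,\dots,T\}$;
- $c=\bar C(1-\epsilon)^r\ge(1-\epsilon)\eta/(T\bar\theta)$ for an integer $r\ge0$;
- $\pi=0$, or $\pi=T\bar\theta\bar C(1-\epsilon)^{r'}\ge\eta/T$ for an integer $r'\ge0$.

The list has polynomial size.

**Lemma C1.** *Let $f_t\ge0$ be nonincreasing functions of the price, and let $\Psi(C,\theta)=\theta\sum_t\min\{C,f_t(\theta)\}-K(C)$. Then*

$$
\max_{\mathcal P}\Psi\ge(1-\epsilon)^2\sup\Psi-\eta .
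$$

*Proof.* Fix $\theta$, and let $C$ be the smallest maximizer of $\Psi(\cdot,\theta)$. If $\Psi(C,\theta)\le\eta$, the candidate $(0,0)$ suffices. Otherwise $C>\eta/(T\bar\theta)$.

Let $n$ count the slots with $f_t(\theta)\ge C$, and let $b$ be the sum of $f_t(\theta)$ over the other slots. Put $p(c)=\theta nc-K(c)$.

At $C$ and just to its left, $\Psi(c,\theta)=\theta b+p(c)$. So $p(c)<p(C)$ just to the left of $C$. Since $p$ is concave and $p(0)=0$, we get $p(C)>0$, and hence $n\ge1$.

Choose a grid capacity $c\in[(1-\epsilon)C,C]$. Concavity gives $p(c)\ge(1-\epsilon)p(C)$. Choose a grid margin with $(1-\epsilon)p(c)-\eta/T\le\pi\le p(c)$. The price $\theta'=(K(c)+\pi)/(nc)$ then satisfies

$$
(1-\epsilon)\theta-\frac{\eta}{Tnc}\le\theta'\le\theta .
$$

Let $b'$ be the sum of $\min\{c,f_t(\theta)\}$ over the slots with $f_t(\theta)<C$. Then $(1-\epsilon)b\le b'\le(T-1)c$. Since $f_t(\theta')\ge f_t(\theta)$,

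$$
\Psi(c,\theta')\ge\pi+\theta'b'\ge(1-\epsilon)^2\big(p(C)+\theta b\big)-\eta .\qquad∎
$$

### C.2. Demand estimates

Fix a slot, a price and $\zeta>0$. We compute $\ell\ge0$ such that

$$
U/\rho-\zeta\le\ell\le L.\tag{5}
$$

**Lemma C2.** *With convex marginal values, (5) is achievable in polynomial time with $\rho=\kappa$.*

*Proof.* If $(\bar C,\dots,\bar C)$ is not saturated, then no profile with total at most $\bar C$ is saturated. In that case $L=\bar C$.

Otherwise, the saturated profiles in $[0,3\bar C]^N$ form a compact convex set containing $[\bar C,3\bar C]^N$. We have a membership oracle for this set. The minimum of $|y|$ over it, truncated at $\bar C$, equals $L$.

We use the following result (Grötschel et al., 1988, §4.3). Given a membership oracle for a convex body, a ball inside it and a ball containing it, the minimum of a linear function can be computed to additive error $\zeta$. The time is polynomial in the dimension and the binary lengths of the data, including $\zeta$.

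This gives $\ell\ge0$ with $L-\zeta\le\ell\le L$. Now apply (3). ∎

**Lemma C3.** *In general, (5) is achievable with $\rho=4\bar\kappa^2/(1-\epsilon)^2$, in time that is also polynomial in $\bar\kappa$.*

*Proof.* Consider each grid value $s=\bar C(1-\epsilon)^r\ge(1-\epsilon)\zeta$, with $r\ge0$ an integer. Put

$$
\Delta=\frac{\epsilon s}{3\bar\kappa N},\qquad R=\Big\lceil\frac{3\bar\kappa N}{\epsilon^2}\Big\rceil .
$$

Start at $y=0$ and run $R$ rounds. In each round, let $E=\{i:D_i(y)>\theta\}$ and record $\sum_{i\in E}y_i$. Then replace $y_i$ by $y_i+\Delta$ for $i\in E$, and by $(y_i-\Delta)^+$ otherwise.

Let $b$ be the largest number recorded in any run, or $0$ if there are no runs. Return $\ell=\min\{\bar C,b\}/\bar\kappa$.

The restriction of $y$ to $E$ is supported. Hence $\min\{\bar C,b\}\le U$, and (3) gives $\ell\le L$.

For the other inequality, we may assume $U>\zeta$. There are then a grid value $s\in[(1-\epsilon)U,U)$ and a supported profile $x$ with $|x|=s$. Write $\langle\cdot\rangle$ for the average over the rounds of the run for this $s$, taken before each update.

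In one round, $y_i^2/2$ changes by at most $\Delta y_i+\Delta^2/2$ for $i\in E$, and by at most $-\Delta y_i+\Delta^2/2$ otherwise. The sum of these squares starts at zero and stays nonnegative. Therefore

$$
\langle|y|\rangle\le2\Big\langle\sum_{i\in E}y_i\Big\rangle+\frac{N\Delta}2\le2b+\frac{N\Delta}2.\tag{6}
$$

Next put $d_i=(x_i-y_i)^+$. In one round, $d_i^2/2$ changes by at most $-\Delta d_i+\Delta^2/2$ for $i\in E$, and by at most $\Delta d_i+\Delta^2/2$ otherwise. The sum starts at no more than $s^2/2$. Therefore

$$
\Big\langle\sum_{i\in E}d_i\Big\rangle\le\Big\langle\sum_{i\notin E}d_i\Big\rangle+\omega,
\qquad
\omega=\frac{s^2}{2\Delta R}+\frac{N\Delta}2 .
$$

If $i\notin E$ and $d_i>0$, then $D_i(x)\ge\theta\ge D_i(y)$. Lemma 4 gives $\sum_{i\notin E}d_i\le\bar\kappa|(y-x)^+|$. Since $s=|x\wedge y|+\sum_id_i$, we obtain, using (6),

$$
s\le2\bar\kappa\langle|y|\rangle+\omega\le4\bar\kappa b+\bar\kappa N\Delta+\omega\le4\bar\kappa b+\epsilon s .
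$$

Thus $\min\{\bar C,b\}\ge(1-\epsilon)^2U/(4\bar\kappa)$, which proves (5). ∎

### C.3. Combining the steps

Take $\zeta=\eta/(T\bar\theta)$ and apply Lemma C1 with $f_t=U_t/\rho$. By (3) and convexity of $K$,

$$
\Psi(C/\rho,\theta)\ge\Phi^+(C,\theta)/\rho .
$$

By (3) and (5), the objective of Step 3 lies between $\Psi-\eta$ and $\Phi^-$ at each candidate. The returned decision therefore has

$$
\Phi^-\ge(1-\epsilon)^2\,\mathrm{OPT}^+/\rho-2\eta .
$$

Running the procedure with $\epsilon/4$ and $\eta/2$ proves both parts. ∎

## Appendix D. Step-by-Step Proof of Theorem 8

### D.1. NP-hardness

**Construction.** Fix a rational $\tau\in(0,1/8]$ such that

$$
g:=\frac1{1-\tau}\le\frac{1+\kappa_0}2,
\qquad
\kappa_0(1-\tau)^3>\rho(1+\tau).\tag{7}
$$

Put $\lambda=\kappa_0/g>1$. Given a 3-SAT formula with $n\ge1$ clauses, put $\sigma=(\kappa_0-1)/(8\kappa_0n)$.

Each firm $v$ has a size $s_v$, a gain $g_v$ and a set of inputs $I_v$. Its revenue is $\ln(1+z)$, and its marginal cost is

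$$
m_v(h)=\frac{h_v}{s_v}+g_v\sum_{v'\in I_v}\frac{h_{v'}}{s_{v'}} .
$$

The first three rows below are present for both literals of every variable.

| Firm | Inputs | Gain | Relative size |
|---|---|---|---|
| literal $a$ | the opposite literal | $g$ | $1$ |
| $a'$ | $a$ | $3/2$ | $\sigma$ |
| $a''$ | $a'$ | $8$ | $\sigma^2$ |
| clause | $a''$ for its literals $a$ | $2$ | $\sigma^3$ |
| $v_0$ | all clauses | $2$ | $\sigma^4$ |
| $v_r$, $1\le r\le2p+1$ | $v_{r-1}$ | $g$ | $\sigma^4\lambda^r$ |

Let $Z$ be the total size of $v_0,v_2,\dots,v_{2p}$. The odd-indexed chain firms have total size $\lambda Z$. Choose $p$, logarithmic in the size of the formula, so that the firms outside the chain have total size at most $\tau Z$. Then scale all sizes so that the largest equals $\tau$.

The exposure of $v$ to an input $v'$ is $g_vs_v/s_{v'}$. For the successive types of firm, the sums in (1) are at most

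$$
g+\tfrac32\sigma,\quad 8\sigma,\quad 2n\sigma,\quad 2\sigma,\quad g\lambda,\quad g\lambda .
$$

All are at most $\kappa_0$, so $\kappa\le\kappa_0$.

**Best responses.** For $\theta<1$, put $z_v=h_v/((1-\theta)s_v)$. An unconstrained best response satisfies

$$
z_v=\Big[1-\frac{s_vz_v}{1+h_v}-g_v\sum_{v'\in I_v}z_{v'}\Big]^+ .
$$

Thus $z_v\le1$, the fraction lies in $[0,\tau]$, and

$$
\Big[1-\tau-g_v\sum_{v'\in I_v}z_{v'}\Big]^+\le z_v\le\Big[1-g_v\sum_{v'\in I_v}z_{v'}\Big]^+.\tag{8}
$$

Set $Z_-=(1+\tau)Z$ and $Z_+=\kappa_0(1-\tau)^2Z$.

**Satisfiable formulas.** Fix a satisfying assignment. Set the false literals to zero and let the true ones best respond. By (8), the true literals have $z\ge1-\tau$, so zero is a best response for the false ones. Let the other firms best respond in the order of the table. The result is an unconstrained equilibrium.

A true literal $a$ has $z_{a'}=0$ and $z_{a''}\ge7/8$. Every clause firm is therefore zero. Along the chain, even firms have $z\ge1-\tau$ and odd firms are zero. The total commitment is at most $(1-\theta)Z_-$.

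**Unsatisfiable formulas.** Take any unconstrained equilibrium. By (8), opposite literals cannot both exceed $1/2$. Some clause therefore has $z_a\le1/2$ for all its literals, since otherwise the formula would be satisfiable.

These literals have $z_{a'}\ge1/8$ and $z_{a''}=0$. The clause firm has $z\ge7/8$, so $v_0$ is zero. Along the chain, odd firms have $z\ge1-\tau$ and even firms are zero. The total is at least $(1-\theta)Z_+$.

At $\theta=1$ the only equilibrium is zero, so both bounds hold there too.

**Reading the answer from the decision.** Set $\bar\theta=1$, $\bar C=Z_+$ and $K(C)=(1-\tau)C$. For the returned decision, compute $P=(\theta-1+\tau)C$. This is an upper bound on its profit.

If the formula is unsatisfiable, every GNE at $(\tau Z_+/2,\ 1-\tau/2)$ fills the capacity. Hence $\mathrm{OPT}^-\ge\tau^2Z_+/4$, and

$$
P\ge\frac{\tau^2Z_+}{4\rho}-\eta .
$$

If it is satisfiable, Lemma 2 gives $-\eta\le\Phi^-\le(1-\theta)Z_--(1-\tau)C$. When $\theta\ge1-\tau$, use $(\theta-1+\tau)(1-\theta)\le\tau^2/4$ to obtain

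$$
P\le\frac{\tau^2Z_-}{4(1-\tau)}+\eta .
$$

When $\theta<1-\tau$, the same bound holds because $P\le0$.

By (7), $Z_+/\rho-Z_-/(1-\tau)$ is a fixed positive multiple of $Z$. Taking $\eta$ to be a small enough fixed rational multiple of $Z$ separates the two cases. All numbers have polynomial binary length, so the algorithm decides 3-SAT. ∎

### D.2. Query lower bound

**Three games.** Put $d=\kappa_0-1\ge4$. There is one slot, and every firm has sure revenue $z$. Set $\bar\theta=1$, $\bar C=d$, $K(C)=C/4$ and $\eta=1/d$.

For a set $A$ of firms, define

$$
Y_A(y)=\sum_{l\in A}\min\{y_l,N^{-1/2}\},
\qquad
X_A(y)=\Big[Y_A(y)-\frac{|y|+1}{d}\Big]^+ .
$$

In each game all firms have the same marginal cost, which is one of

$$
m^0=|y|,\qquad m^1=|y|+\tfrac d2X_A(y),\qquad m^2=|y|-X_A(y).
$$

The firm-side costs are obtained by integrating in the firm's own coordinate.

The coordinatewise slopes of $m^1$ lie in $[1/2,(d+1)/2]$. Those of $m^0$ and $m^2$ lie in $[1/d,(d+1)/d]$.

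Changing one coordinate at a time gives $m(x)-m(y)=c\cdot(x-y)$, where every entry of $c$ lies in the relevant interval. Each game thus conforms to the system of all such vectors $c/c_i$. Any two entries have ratio at most $d+1$, so (2) gives $\kappa\le\kappa_0$.

**Hiding the set.** Include each firm in $A$ independently with probability $1/(2d)$. Since $e^z\le1+2z$ on $[0,1]$, every fixed $y$ satisfies

$$
\mathbb E\exp\big(\sqrt N\,Y_A(y)\big)\le\exp\big(\sqrt N\,|y|/d\big).
$$

Markov's inequality gives $\mathbb P(X_A(y)>0)\le e^{-\sqrt N/d}$. Also, $A$ has at least $d\sqrt N$ members with probability tending to one.

Run the algorithm on $m^0$. For large $N$, a union bound gives a set $A$ of that size for which $X_A$ vanishes at every query. The algorithm returns the same decision $(C,\theta)$ in all three games.

For $s\le d$, let $y(s)$ spread the total $s$ evenly over $A$. Then $Y_A(y(s))=s$.

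**The game $m^1$.** We have $m^1(y(s))\ge((d+1)s-1)/2$, which exceeds $1$ at $s=3/d$. By continuity, some $s\le3/d$ has $m^1(y(s))=1-\theta$. This profile is an unconstrained equilibrium.

Lemma 2 and the algorithm's guarantee give $-1/d\le\Phi^-\le3/d-C/4$. Hence $C\le16/d$.

**The game $m^2$.** We have $m^2(y(s))\le(s+1)/d$, so $y(d/4)$ is supported at price $1/2$. It is a GNE at $(d/4,1/2)$, which gives $\mathrm{OPT}^+\ge d/16$.

The returned decision earns at most $3C/4\le12/d$. Therefore

$$
\frac{d}{16\rho}-\frac1d\le\frac{12}d,
$$

that is, $\rho\ge d^2/208$. ∎
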